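# DILATION TWO EMBEDDING OF A QUADTREE INTO CROSSED CUBES BEFORE ITS BROKEN CHILDREN ARE KNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one child of every internal vertex of a complete quadtree of depth $h$ breaks down, a complete ternary tree survives. Selmi, Zerarka and Cheriet embed this tree into a crossed cube, knowing which children are broken. This paper determines what that knowledge is worth. Suppose that the processor of a vertex may depend only on the breakdowns in the subtree of its $t$-th ancestor. For all $0\le t\le h$ and $1\le L\le 3^h$, we find, up to an additive constant, the least dimension that allows load $L$. We do this for worst-case breakdowns, and for independent uniform breakdowns with a fixed probability of overload. The constructions have dilation at most two, and the lower bounds hold for every dilation. In particular, under random breakdowns, a placement fixed in advance needs dimension $2h+O(1)$ for load at most three, but only $(1+1/L)h\log_2 3+O(1)$ for each fixed load $L\ge4$.

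## 1. Introduction

A parallel machine runs a tree computation well when neighbouring tasks are on nearby processors, no processor has many tasks, and few processors are idle. Dilation, load and expansion measure these three properties.

The crossed cube $CQ_m$ of Efe [2] is a variant of the hypercube with about half its diameter. Selmi, Zerarka and Cheriet [1] use it to host a damaged quadtree. Every left child breaks down, and the remaining *particular sub-quadtree* is a complete ternary tree. For depth $h\ge 8$, their dilation two embedding uses dimension $2h-2$.

Embeddings of a tree known in advance have been widely studied. Complete binary trees embed into their optimal crossed cubes with dilation one [3]. Complete ternary trees embed into hypercubes with dilation three and slowly growing exponential expansion [4]. All bounded-degree trees embed into hypercubes with bounded dilation and expansion [5].

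A quadtree, however, is normally placed before it breaks down, and afterwards a vertex may learn only of nearby breakdowns. We therefore ask: *how large must the crossed cube be when the broken children are unknown, or known only locally?*

The closest earlier work concerns trees that grow unpredictably [6, 7, 8]. There the guest is an arbitrary binary tree, and the algorithms use randomization, redistribution among processors, or migration. A second relative is zero-error list decoding for the $4/3$ channel [9, 10], which corresponds to breaking the same child throughout each level. To our knowledge, the question above has not been considered.

We answer it up to an additive constant in the dimension, for every load and every radius of knowledge. Let $N$ be the number of survivors. For independent uniform breakdowns and a fixed probability of overload, the answer has three consequences.

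- A placement fixed in advance with load at most three needs dimension $2h-O(1)$, essentially as much as the undamaged quadtree. Load four is the first load that saves a linear number of dimensions.
- In the smallest crossed cube with at least $N$ vertices, the best fixed placement has load $(1+o(1))\ln N/\ln\ln N$. This is the load of independent random hashing [11], yet dilation two suffices to reach it.
- Bounded load together with bounded expansion requires a radius of knowledge $h-O(1)$.

Section 2 gives the definitions. Section 3 states the dimensions, constructs the embeddings and proves the lower bounds. Section 4 concludes.

## 2. PRELIMINARIES

### 2.1. Definition 01

The quadtree $T_h$ has as vertices the words of at most $h$ digits from $\{00,01,10,11\}$. The children of a word are its extensions by one digit. The *depth* $|v|$ is the number of digits of $v$. A vertex is *below* $v$ if it lies in the subtree rooted at $v$, which includes $v$.

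A *pattern* $\omega$ selects one broken child at every internal vertex. A vertex *survives* if its path from the root contains no broken vertex. The survivors form a complete ternary tree with $N=(3^{h+1}-1)/2$ vertices, a copy of the graph $PQT_{h+1}$ of [1]. In a *random pattern*, the selections are independent and uniform.

### 2.2. Definition 02 [2]

The vertices of $CQ_m$ are the binary strings $z_{m-1}\dots z_0$. The substrings $z_{2i+1}z_{2i}$ are called *pairs*. The twist $\tau$ fixes the pairs $00$ and $10$, and exchanges $01$ with $11$. It acts pair by pair on strings of even length.

The neighbours of $z$ are $\sigma_0(z),\dots,\sigma_{m-1}(z)$, where $\sigma_j$ flips $z_j$ and twists the pairs with $i<\lfloor j/2\rfloor$. Thus $\sigma_j$ is an involution and changes no bit of index greater than $j$.

We use one published embedding, due to Kulasinghe and Bettayeb [3]: *the complete binary tree with $2^{r+1}-1$ vertices is a subgraph of $CQ_{r+1}$.*

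### 2.3. Definition 03

A *rule* assigns to every pattern $\omega$ a map $f_\omega$ from the survivors to the vertices of $CQ_m$, called *hosts*. Its *load* under $\omega$ is the largest number of survivors on one host. Its *dilation* is the largest distance between the hosts of two adjacent survivors, over all patterns. A map of load one is called *one-by-one*.

A rule is *$t$-local* if $f_\omega(v)=f_{\omega'}(v)$ whenever $v$ survives under both patterns and the patterns agree below the ancestor of $v$ at depth $\max\{|v|-t,0\}$.

Every rule is $h$-local. A *fixed placement*, meaning one map on $T_h$ used for all patterns, is $0$-local. Locality refers to the tree: a rule cannot inspect the current occupancy of a host.

### 2.4. Notations

We write $\log$ for $\log_2$, write $\sim$ for adjacency, and put $\alpha=\log_4 3$. For strings $R,R'$ of the same even length, Definition 02 gives

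$$R\sim R'\ \Rightarrow\ aR\sim aR',\qquad\qquad a\sim a'\ \Rightarrow\ aR\sim a'\tau(R).\tag{1}$$

A string of even length is *plain* if all its pairs are $00$ or $10$. Plain strings are fixed by $\tau$. Hence appending a plain string preserves adjacency. Also, flipping one bit follows an edge whenever the pairs to the right of its own pair form a plain string.

## 3. DILATION TWO EMBEDDING OF AN UNKNOWN SUB-QUADTREE INTO CROSSED CUBES

We proceed in four steps:

- State the dimension of the crossed cube.
- Give one-by-one embeddings of the whole quadtree and of a known sub-quadtree.
- Construct a fixed placement of small load, and derive the local rules.
- Prove that no local rule does better.

### 3.1. Dimension of $CQ_m$

Let $0\le t\le h$ and $1\le L\le3^h$ be integers, and put $u=h-t$. Define

$$m_{\rm w}=\log\frac{3^h}{L}+\max\{u-\log_3L,\,0\}\,\log\frac43,$$

$$m_{\rm r}=\log\frac{3^h}{L}+u\,\min\Big\{\log\frac43,\ \frac{\log3}{L}\Big\}.$$

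Theorems 1 and 2 show that the least dimension admitting a $t$-local rule of dilation at most two is:

- $m_{\rm w}+O(1)$, if the load must be at most $L$ for every pattern;
- $m_{\rm r}+O_\varepsilon(1)$, if the load must be at most $L$ with probability at least $1-\varepsilon$ for a random pattern, where $0<\varepsilon<1$.

The constants do not depend on $h$, $t$ or $L$. In each formula, the first term comes from counting leaves and the second is the cost of the missing information.

### 3.2. One-by-one embeddings

The first map is a variant of the usual inorder labelling. Read $z\in T_s$ as a bit string, let $b$ be the last bit of $0z$, and put

$$g(z)=0\,z\,\bar b\,0\dots0\qquad(\text{length }2s+2).$$

**Lemma 1.** *The map $g:T_s\to CQ_{2s+2}$ is injective and has dilation at most two.*

**Proof.** The last nonzero pair of $g(z)$ is $b\bar b$. Its position determines $|z|$, and then $z$ can be read off. To reach the label of the child $zaa'$, first change $\bar b$ to $a$ if necessary. Then change the next pair from $00$ to $a'\overline{a'}$. Each change flips one bit, and all later pairs are zero. ∎

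The next embedding treats a known sub-quadtree. It uses two standard devices, the reflected Gray code and extra dimensions that separate a bounded load (see [12]).

**Lemma 2.** *The complete ternary tree of depth $t$ has an injective embedding $\psi$ of dilation at most two into a crossed cube of even dimension at most $t\log3+O(1)$. The label of the root is plain.*

**Proof.** We first construct a map of bounded load and then make it injective. In this proof, pairs are numbered from the left, starting at one.

Let $\Gamma_0$ consist of the empty string. Obtain the list $\Gamma_{j+1}$ from $\Gamma_j$ by replacing its $i$-th string $w$, counted from zero, by $w00,w01,w11,w10$. Use this order for even $i$ and the reverse order for odd $i$. Successive blocks meet in strings with the same plain last pair. By induction, $\Gamma_j$ is a Hamiltonian path of $CQ_{2j}$.

Put $B=4^8$ and $A=100B$. For $0\le i<B^k$, let $H_k(i)$ be the $i$-th string of $\Gamma_{8k}$ followed by $10\,00\dots0$. These hosts form a path. We place the tree level by level, in rounds $k=0,1,\dots$, keeping the following invariant.

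> At the start of round $k$, the current depth $p$ satisfies $\theta:=3^p/B^k\in[A,3A)$. For each $0\le i\le B^k$, exactly $\lfloor\theta i\rfloor$ vertices of depth $p$ lie on $H_k(0),\dots,H_k(i-1)$.

*Base.* Choose $p$ with $A\le3^p<3A$, and put all vertices of depth at most $p$ on $H_0(0)$.

*Round $k$.* There are four stages.

(a) Place one level. The host of each child is obtained from its parent's host by changing pair $8k+9$ from $00$ to $10$.

(b) Place eight levels, indexed by $j=1,\dots,8$. For each current host, consider the four strings obtained by giving pair $8k+j$ all possible values. They form a 4-cycle, because the later pairs are plain. Deal the children of the current vertices on this host cyclically to the four strings, taking siblings consecutively. Siblings then get different hosts.

The current vertices now lie on the hosts $H_{k+1}(i)$, with average $\theta_1=3^9\theta/B$ per host. Each count differs from its average by at most $3$ after (a), and a level of (b) turns an error $\eta$ into at most $3\eta/4+1$. So each count is now within $4$ of $\theta_1$. The first $Bi$ hosts carry exactly $3^9\lfloor\theta i\rfloor$ current vertices. Hence, for every $i$, the count on the first $i$ hosts is within $3^9+4B\le5B$ of $\theta_1i$.

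(c) If $3\theta_1<A$, place one level on the hosts of the parents and put $\theta'=9\theta_1$. Otherwise place nothing and put $\theta'=3\theta_1$. Since $0.9<3^{10}/B<1$, we have $\theta'\in[A,3A)$.

(d) Place one more level, provisionally on the hosts of the parents. Every host gets at least $A-36$ new vertices. If the first $i$ hosts get $n_i$, then $\delta_i=n_i-\lfloor\theta'i\rfloor$ satisfies $|\delta_i|\le46B$ and vanishes at both ends of the path. Move $\delta_i$ new vertices from host $i-1$ to host $i$, or $-\delta_i$ in the other direction if $\delta_i<0$. A host gives away at most $92B\le A-36$ vertices, so no vertex needs to move twice. The invariant now holds for $k+1$.

Stop as soon as depth $t$ is placed. If round $k$ is begun, then $B^k\le3^t$, and the round needs only $16k+18\le t\log3+18$ bits.

A host used in round $k$ has its last nonzero pair in position $8k+9$. It is therefore used in no other round, nor in the base. A round has at most eleven levels, each putting at most $10A$ vertices on a host. The base has fewer than $5A$ vertices. The load is thus at most $K=110A$.

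*Separation.* Append to every label a plain *tag* of $K$ pairs. Each tag has $K$ neighbours among the tags. Give the root the zero tag and proceed level by level.

Suppose that the host of a vertex is at distance two from its parent's host. This happens only in (b), when both bits of pair $8k+j$ change. That host was not used at an earlier level, since this pair had the same initial value on all earlier hosts of the round. The vertices now arriving there have distinct parents, all on one host. Give them their parents' tags, which are distinct.

Every other vertex is within distance one of its parent. Among the $K+1$ tags equal or adjacent to its parent's tag, give it one not yet used on its host.

The resulting map is injective, and it has dilation at most two by (1). The root label is plain. ∎

### 3.3. Dilation two embedding with small load

Let $u\ge0$, and let $r\ge2$ be even. We define a fixed placement $F_{u,r}:T_u\to CQ_{2r+1}$. If $r>u$, we use the injective map of Lemma 1. Otherwise put

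$$s=\min\{u-r,\ r/2-1\},\qquad c=u-r-s.$$

Pad the map $g$ on $T_s$ with zeros to length $r$. Let $\beta$ be the dilation one embedding [3] of the tree of binary words of length at most $r$ into $CQ_{r+1}$.

Split a word of $T_u$ into its first $c$ digits $w$, its next $s$ digits $z$, and its remaining digits $(x_1y_1)\dots(x_iy_i)$, where $0\le i\le r$. For a short word, the parts are truncated or empty. The following rules produce $F_{u,r}$:

- $R_0:=g(z)$;
- $R_j:=R_{j-1}$ if $y_j=0$, and $R_j:=\sigma_{j-1}(R_{j-1})$ if $y_j=1$;
- the host is $\beta(x_1\dots x_i)\,\tau^i(R_i)$.

The part $w$ is ignored.

**Lemma 3.** *The placement $F_{u,r}$ has dilation at most two. For every pattern, its load is at most $\max\{1,2\cdot3^{u-r}\}$. With $\lambda=3^u/4^r$, for a random pattern and every integer $k\ge2$,*

$$\Pr(\text{load}\ge k)\le2^{2r+1}\,(3e\lambda/k)^k.\tag{2}$$

**Proof.** We may assume that $r\le u$.

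*Dilation.* Lemma 1 covers the edges whose two ends have $i=0$. Consider an edge from $i-1$ to $i$, and let $a\sim a'$ be the two values of $\beta$. For odd $i$, use the path

$$aR_{i-1},\quad aR_i,\quad a'\tau(R_i).$$

For even $i$, use the path

$$a\tau(R_{i-1}),\quad a'R_{i-1},\quad a'R_i.$$

By (1), consecutive strings are equal or adjacent.

*Load.* A host in the image determines $i$, the word $x_1\dots x_i$, and $R_i$. There are two cases.

**Case a: $i=0$.** The host determines $z$, so its load is at most $(3^{c+1}-1)/2\le 2\cdot 3^{u-r}$. If $c=0$, the load is at most one. If $c>0$, then $s=r/2-1$ and $3^c=3^{u+1-3r/2}\le3\lambda$. In either event,

$$(3^{c+1}-1)/2\le\max\{1,5\lambda\}.\tag{3}$$

**Case b: $i\ge1$.** Given $z$, we recover $y_i$ by comparing bit $i-1$ of $R_i$ with that of $g(z)$. We can then undo the last step and continue. Hence the host receives at most one vertex below each vertex $wz$ of depth $u-r$. Its load is at most $3^{u-r}$, which completes the worst-case bound.

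Put $\ell=r-i$. The leading $\ell$ bits of $R_i$ are those of $g(z)$. They determine the first $q$ digits of $z$, where

$$q=\min\{s,\ \max\{0,\lfloor(\ell-1)/2\rfloor\}\}.$$

Condition on the selections at depths less than $u-r$. At most $3^{u-r-q}$ of the relevant vertices $wz$ survive. If $q=s$, the load is at most $3^c$ and (3) applies. Otherwise $q\ge\ell/2-1$. The load is then a sum of independent indicators, since they belong to disjoint subtrees. Its mean is at most

$$3^{u-r-q}(3/4)^{r-\ell}=\lambda\,3^{-q}(4/3)^\ell\le3\lambda.$$

It reaches $k$ with probability at most $(3\lambda)^k/k!\le(3e\lambda/k)^k$.

Inequality (2) is trivial when $k\le3e\lambda$. For larger $k\ge2$, the hosts covered by (3) have load less than $k$. A union bound over the other hosts proves (2). ∎

**Theorem 1.** *Let $0\le t\le h$, $1\le L\le3^h$ and $0<\varepsilon<1$. There are $t$-local rules of dilation at most two:*

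1. *in dimension at most $m_{\rm w}+O(1)$, with load at most $L$ for every pattern;*
2. *in dimension at most $m_{\rm r}+O_\varepsilon(1)$, with load at most $L$ with probability at least $1-\varepsilon$ for a random pattern.*

*For $t=0$, both are fixed placements.*

**Proof.** Let $u\le u'\le h$, and let $F:T_{u'}\to CQ_a$ be a fixed placement of dilation at most two. Take $\psi$ from Lemma 2 for depth $h-u'$.

Send a survivor $v$ of depth at most $u'$ to $F(v)\psi(\text{root})$. For a deeper survivor $v$, let $z$ be its ancestor at depth $u'$. At each step from $z$ to $v$, record the rank of the next vertex among the three surviving children. This gives a ternary word $v^*$. Send $v$ to $F(z)\psi(v^*)$.

This rule uses only the selections at ancestors of $v$ of depth at least $u'\ge|v|-t$, so it is $t$-local. When $t=0$, it uses none. Its dilation is at most two, by (1) and the plainness of $\psi(\text{root})$. Its load is that of $F$, and its dimension is at most

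$$a+(h-u')\log3+O(1).$$

It remains to choose $F$.

**Case a: $L\ge2\cdot3^u$.** Take the largest $u'$ with $2\cdot3^{u'}\le L$, and a constant map $F$ into $CQ_1$. The load is at most $L$ and the dimension is at most $\log(3^h/L)+O(1)$. This proves both assertions.

**Case b: $L<2\cdot3^u$.** Take $u'=u$ and $F=F_{u,r}$.

For assertion 1, let $r$ be the least positive even integer with $2\cdot3^{u-r}\le L$. By Lemma 3 the load is at most $L$. The dimension is at most

$$2(u-\log_3L)+t\log3+O(1)\le m_{\rm w}+O(1).$$

If $L\le3$, this also proves assertion 2, because then $m_{\rm w}\le m_{\rm r}$.

If $L\ge4$, the minimum in $m_{\rm r}$ is $(\log 3)/L$. Put $\kappa=18e^2/\varepsilon$, and let $r$ be the least positive even integer with

$$4^r\ge\kappa\,3^{u+u/L}/L.$$

The right side exceeds one, so $4^r$ is at most sixteen times it. The dimension is therefore at most $m_{\rm r}+O_\varepsilon(1)$. By (2),

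$$\Pr(\text{load}>L)\le6e\,3^u\,(3e\lambda/L)^L\le6e\,(3e/\kappa)^L\le\varepsilon.\qquad∎$$

### 3.4. Optimality of the dimension

We consider *tokens* placed on the leaves of $T_u$, possibly several on one leaf. A token is *alive at depth $j$* if the ancestor of its leaf at depth $j$ survives. A set of tokens is *compatible* if some pattern lets all their leaves survive. Equivalently, no vertex has tokens of the set below all four of its children.

**Lemma 4.** *Let $\varphi(x)=\min\{4x/3,x^\alpha\}$. If $x_1\ge x_2\ge x_3\ge x_4\ge0$ have sum one, then*

$$\varphi(x_1)+\varphi(x_2)+\varphi(x_3)\ge1.\tag{4}$$

*Consequently, any $w$ tokens include a compatible set of size at least $w^\alpha$.*

**Proof.** The left side of (4) is concave. Its domain is a simplex whose vertices have their first $j$ coordinates equal to $1/j$ and the others zero, for $1\le j\le4$. The inequality holds at these vertices, because $\varphi(x)\ge x$ on $[0,1]$ and $\varphi(1/4)=1/3$.

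The consequence follows by induction on the depth of the tree. On a single leaf, all $w\ge w^\alpha$ tokens are compatible. At an internal vertex, keep the three children with the most tokens. By (4), their counts satisfy $w_1^\alpha+w_2^\alpha+w_3^\alpha\ge w^\alpha$. ∎

**Lemma 5.** *Let $k\ge2$, $d=\lceil\log_3k\rceil$ and $0\le j\le u-d$. Fix the selections at depths less than $j$, and fix $4^d$ tokens alive at depth $j$. If the other selections are random, then with probability at least $256^{-k}$ some $k$ of these tokens are compatible and alive at depth $j+d$.*

**Proof.** Let $w_v$ count the given tokens below $v$. For $0\le s\le d$, put

$$V(w,s)=\min\{w(3/4)^s,\ w^\alpha\},\qquad\Phi_s=\sum_vV(w_v,s),$$

where $v$ runs over the survivors of depth $j+d-s$. The function $V(\cdot,s)$ is concave and vanishes at zero, so it is subadditive. Hence $\Phi_d\ge V(4^d,d)=3^d\ge k$.

Let $s\ge1$. Condition on the selections at depths less than $j+d-s$, and suppose that $\Phi_s\ge k$. Choose a minimal family of vertices whose terms sum to at least $k$. Call a member *heavy* if $w_v>4^{s-1}$, and *light* otherwise.

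A heavy member contributes at least $3^s/4$. By minimality, there are at most $1+4k/3^s$ heavy members. With probability at least $4^{-1-4k/3^s}$, each of them loses a child with the fewest tokens. Since

$$V(xw,s-1)\ge\varphi(x)V(w,s),$$

inequality (4) shows that the surviving children of each heavy member $v$ then contribute at least $V(w_v,s)$ to $\Phi_{s-1}$.

A child of a light member has $w\le4^{s-1}$ tokens, so $V(w,s-1)=w(3/4)^{s-1}$. Averaged over the four selections at a light member $v$, its surviving children contribute $w_v(3/4)^s\ge V(w_v,s)$. Shift the selections at all light members cyclically and simultaneously. In each orbit of this shift, at least one outcome reaches the total average. Thus the total contribution of the light members does not decrease, with probability at least $1/4$.

The selections at heavy and light members are independent. So $\Phi_{s-1}\ge k$ with conditional probability at least $4^{-2-4k/3^s}$. Multiplying over $s$ and using $d\le k$ gives

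$$\Pr(\Phi_0\ge k)\ge4^{-2d-2k}\ge256^{-k}.$$

When $\Phi_0\ge k$, apply Lemma 4 below every survivor of depth $j+d$. The union of the resulting sets is compatible and has at least $\Phi_0$ tokens. ∎

The next proof uses a weighted second moment, a method familiar from percolation on trees [13].

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Put $D\ge1$ tokens on each leaf of $T_u$, and colour them arbitrarily with $M$ colours. Let $L\ge1$ and $r\ge0$ be integers, and put $d=\lceil\log_3(L+1)\rceil$ and $\rho=\max\{3,(4/3)^L\}$. Suppose that*

$$r+d\le u,\qquad M\le\tfrac12D\,3^{u-d}(4/3)^r.$$

*Then, for a random pattern, the probability that every colour has at most $L$ surviving tokens is at most $C_0^L\rho^r/3^u$.*

**Proof.** Put $k=L+1$ and $j=u-r-d$. Throughout, we condition on the selections at depths less than $j$. The *height* of a vertex $v$ is $u-|v|$.

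There are $D3^j4^{r+d}$ tokens alive at depth $j$. Split those of each colour into disjoint *groups* of size $4^d$, discarding the remainders. The number $G$ of groups satisfies

$$G\ge D3^j4^r-M\ge\tfrac12D3^j4^r.\tag{5}$$

For a group $P$, let $E_P$ be the event of Lemma 5. When it occurs, let $X_P$ be the first compatible $k$-subset of $P$ alive at depth $u-r$, in some fixed order of the subsets.

For $1\le i\le r$, let $E_{P,i}$ be the event that no vertex of height $i$ breaks a child having a token of $X_P$ below it. Let $\pi_{P,i}$ be its probability given the selections at depths less than $u-r$. Compatibility gives $\pi_{P,i}>0$. Put $Y_P=0$ outside $E_P$, and on $E_P$ put

$$Y_P=\prod_{i=1}^r\frac{\mathbf 1(E_{P,i})}{\pi_{P,i}}.$$

Then $\mathbb EY_P=\Pr(E_P)\ge256^{-k}$. If $Y:=\sum_PY_P$ is positive, some colour has $k$ surviving tokens.

Suppose that $b\in\{1,2,3\}$ children of a vertex have tokens of $X_P$ below them. All $b$ are spared with probability

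$$(4-b)/4\ge(3/4)^{b+(b-1)}.$$

The numbers $b$ sum to at most $k$ at each height. The numbers $b-1$ sum to at most $k$ over all heights. Therefore, for every $I\subseteq\{1,\dots,r\}$,

$$\prod_{i\in I}\pi_{P,i}\ge(3/4)^{k|I|+k}.\tag{6}$$

For groups $P$ and $P'$, possibly equal, let $\ell$ be the least height of a vertex having tokens of both below it. Given $P$ and $\ell$, there are at most $D4^{d+\ell}$ choices of $P'$, because the groups are disjoint.

If $\ell>r+d$, then $Y_P$ and $Y_{P'}$ depend on disjoint sets of selections and are independent.

Otherwise, condition further on the selections at depths less than $u-r$. Different heights are independent. At a height $i<\ell$, the factors of $Y_P$ and $Y_{P'}$ are independent and have mean one. At a height $i\ge\ell$, their product has mean at most $1/\pi_{P,i}$. By (6),

$$\mathbb E(Y_PY_{P'})\le\begin{cases}(4/3)^{k(r-\ell+2)}&\text{if }\ell\le r,\\ 1&\text{if }r<\ell\le r+d.\end{cases}$$

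It follows that

$$\operatorname{Var}Y\le GD4^d\Big(\sum_{\ell=0}^r4^\ell(4/3)^{k(r-\ell+2)}+2\cdot4^{r+d}\Big).$$

The sum is geometric with ratio $4(3/4)^k$. This ratio is at least $81/64$ for $k\le4$, and at most $243/256$ for $k\ge5$. The sum is therefore at most twenty times its largest term, which equals $(4/3)^{2k}(4\rho/3)^r$. Since $d\le k$ and $4\rho/3\ge4$, there is an absolute constant $C_1$ with

$$\operatorname{Var}Y\le C_1^k\,GD\,(4\rho/3)^r.$$

Chebyshev's inequality and (5) give

$$\Pr(Y=0)\le\frac{256^{2k}C_1^kD(4\rho/3)^r}{G}\le2\cdot256^{2k}C_1^k\,3^d\,\frac{\rho^r}{3^u}.$$

The lemma follows because $d\le k\le2L$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $0\le t\le h$, $1\le L\le3^h$, and every $t$-local rule into $CQ_m$, whatever its dilation.*

1. *If the load is at most $L$ for every pattern, then $m\ge m_{\rm w}$.*
2. *If $m\le m_{\rm r}-x$ with $x\ge50$, then for a random pattern the load is at most $L$ with probability at most $(C2^{-x})^L$.*

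**Proof.** Put $M=2^m$. If $M<3^h/L$, every pattern has load greater than $L$. So assume that $M\ge3^h/L$.

Fix the selections at all depths at least $u$. Below each vertex $z$ of depth $u$, there are $D=3^t$ leaves of $T_h$ that survive exactly when $z$ does. Regard them as tokens on $z$, coloured by their hosts. By $t$-locality, this colouring does not depend on the remaining selections.

*Assertion 1.* Some colour has $w\ge4^uD/M$ tokens. Lemma 4 gives $w^\alpha\le L$, that is, $w\le4^{\log_3L}$. Hence

$$M\ge3^t\,4^{u-\log_3L}.$$

Together with $M\ge3^h/L$, this says that $m\ge m_{\rm w}$.

*Assertion 2.* Take $d$ and $\rho$ as in Lemma 6, and put $r_*=u\log_\rho3$. The hypothesis reads

$$M\le2^{-x}\,\frac{3^h}{L}\,(4/3)^{r_*}.$$

Let $r$ be the least nonnegative integer with $M\le\frac12\,3^{h-d}(4/3)^r$. We have $L<3^d\le3L$. The first inequality gives $r\ge1$. The second, with the minimality of $r$, gives

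$$(4/3)^r<8ML/3^h\le2^{3-x}(4/3)^{r_*}.\tag{7}$$

In particular, $r<r_*-100$.

We check that $r+d\le u$. If $L\le3$, then $r_*=u$ and $d\le2$. If $L\ge4$, then $100<r_*\le3.82u/L$. This gives both $r\le0.96u$ and $d\le L\le0.04u$.

Lemma 6 now applies. Since $3^u=\rho^{r_*}$, $\rho\ge(4/3)^L$ and $r<r_*$, inequality (7) yields

$$\Pr(\text{load}\le L)\le C_0^L\rho^{\,r-r_*}\le C_0^L(4/3)^{L(r-r_*)}\le(8C_0\,2^{-x})^L.$$

This holds for every choice of the selections fixed at the start, so it also holds unconditionally. ∎

Taking $x$ large in terms of $\varepsilon$ completes the proof of both formulas of Section 3.1. Setting $t=0$ gives the threshold at load four, because $(4/3)^3<3<(4/3)^4$. For fixed $L$ and $\varepsilon$, the second formula also shows that dimension $\log N+O(1)$ is possible exactly when $h-t$ is bounded.

### 3.5. Load in the optimal crossed cube

**Corollary.** *Let $m=\lceil\log N\rceil$ and $h\to\infty$. Every fixed placement of $T_h$ into $CQ_m$ has load $\Omega(N^{1-\log_43})$ for some pattern. For a random pattern, it has load at least $(1-o(1))\ln N/\ln\ln N$ with probability tending to one.*

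*A single fixed placement of dilation at most two matches both bounds. Its load is always $O(N^{1-\log_43})$, and it is at most $(1+o(1))\ln N/\ln\ln N$ with probability tending to one.*

**Proof.** Take $t=0$. Some host receives at least $4^h/2^m$ leaves. By Lemma 4, some pattern gives it load at least $(4^h/2^m)^\alpha=\Theta(N^{1-\alpha})$.

Fix $0<\delta<1$ and put $L=\lfloor(1-\delta)\ln N/\ln\ln N\rfloor$. Then

$$m_{\rm r}-m=(\log N)/L-\log L+O(1)\longrightarrow\infty,$$

so Theorem 2 gives the second lower bound.

For the upper bounds, use $F_{h,r}$ with the largest even $r$ such that $2r+1\le m$. Then $\lambda=\Theta(1)$ and $3^{h-r}=\Theta(N^{1-\alpha})$. Lemma 3 gives the worst-case bound. For $k=\lceil(1+\delta)\ln N/\ln\ln N\rceil$, the right side of (2) tends to zero. ∎

## 4. Conclusion

We have determined, up to an additive constant, the dimension of the crossed cube needed to host a particular sub-quadtree whose broken children are known only within a given radius. Lemma 2 treats full knowledge, and reduces the dimension $2h-2$ of [1] to $h\log3+O(1)$. Its additive constant is large, so this is an improvement only for large $h$. Lemma 3 treats a placement fixed in advance. Theorem 1 combines the two, and Theorem 2 shows that larger dilation would save at most a constant number of dimensions.

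Two questions remain. The first is whether the same dimensions can be reached with dilation one. The second is the worst-case dimension when the same child breaks down throughout each level. For a fixed placement, the leaves on one host then form a zero-error list-decoding code for the $4/3$ channel [9, 10], and our lower bounds do not apply.
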